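# The Limits of Eigenvalue Lower Bounds for Statistical Query Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang bounded the number of statistical queries needed to learn a concept class in terms of the eigenvalues of its correlation matrix, and asked for a tighter bound and a matching upper bound. We prove three NP-hardness results that limit every improvement computable in polynomial time from the truth table of the class.

If a reweighted eigenvalue bound does not exclude learning with $q$ queries at tolerance and advantage $\tau$, then three queries suffice at tolerance and advantage $\Omega(\tau/\sqrt q)$. Our first result shows that this loss is optimal. For all constants $q$ and $N$, it is NP-hard to tell whether $q$ queries suffice at $\tau$, or $N$ queries fail even at $200\tau/\sqrt q$. Our second result concerns strong learning. For every constant $A$, it is NP-hard to tell whether $t$ queries of tolerance $1/t$ identify the target, or $t^A$ queries of tolerance $1/(At)$ cannot achieve advantage $1/(At)$. Both results use the recent hardness theorem for 4-to-1 games with perfect completeness. Our third result concerns the SQ-dimension $d$, defined by correlations at most $1/d^3$. The eigenvalue determines it up to a seventh power, and achieving any smaller power is NP-hard.

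## 1 Introduction

### 1.1 The Statistical Query Model

In the Statistical Query (SQ) model of Kearns [K98], a learner asks for expectations of functions of a labeled example. Each answer may be wrong by a given *tolerance*. The cost of learning a class is therefore a trade-off between the tolerance and the number of queries. We study how much of this trade-off can be computed from the class. Throughout, the distribution of the examples is fixed and known.

### 1.2 Lower Bounds and Characterizations

Blum et al. [BFJ+94] showed that the SQ-dimension, the size of a largest nearly orthogonal subclass, governs weak learning up to polynomials. Yang [Y01] extended the definition to correlated concepts. He then gave a bound for arbitrary classes [Y05, Theorem 2]. Suppose a class of $s$ concepts is learned with advantage $\tau$ from $q$ queries of tolerance $\tau$. Then the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of its correlation matrix satisfy

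$$\lambda_1+\cdots+\lambda_{q+1}\ge s\tau^2. \tag{1}$$

Yang conjectured that (1) is not tight. He also asked whether eigenvalues give a matching upper bound, in particular for strong learning.

Simon [Si07], Szörényi [Sz09] and Feldman [F12] later characterized strong learning, and [FGR+17, F17] treat general problems over distributions. The SQ-dimension has also been related to discrepancy, margins and semidefinite programs; see [Sh08, LS09, KS11]. For a fixed distribution, weak SQ-learning is thus described by efficiently computable quantities, provided polynomial losses in both parameters are allowed.

### 1.3 Efficiently Computable Bounds

It is easy to make (1) loose. For the class of all concepts on $n$ equally likely points and $\tau=n^{-1/4}$, it gives about $\sqrt n$ queries, while Hoeffding's inequality gives $e^{\Omega(\sqrt n)}$. But that argument is tailored to one class, whereas (1) can be evaluated mechanically on any class. So can stronger candidates, such as eigenvalues of entrywise powers of the correlation matrix, or a fixed level of a semidefinite hierarchy. We ask whether any bound computable in time polynomial in the whole truth table has a better converse than the eigenvalue bound.

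Hardness results are known for the VC and Littlestone dimensions [PY96, MR17]. We know of none for the truth-table problems studied here. The closest result in approximation is the hardness of matrix $\infty\to p$ norms [BV11]. That problem asks for one bounded vector with large correlations on average. Learning requires a few vectors that together serve every concept, and we need the exact dependence on their number.

### 1.4 Our Contributions

Our baseline is the top eigenvalue after optimal reweighting (Proposition 1). Whenever it fails to exclude $q$ queries at tolerance and advantage $\tau$, three queries work at $\tau/(400\sqrt{q+1})$. This follows from standard ideas. Our contributions are three computational lower bounds.

The first (Theorem 1) shows that, unless P = NP, no polynomial-time computable bound improves the factor $\sqrt q$ by more than an absolute constant. This remains true if "three queries" is relaxed to any constant number. Here $q$ is an arbitrary constant and $\tau$ is inverse polynomial in the size of the table. On the easy instances of our reduction, (1) is tight up to a constant factor.

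The second (Theorem 2) addresses strong learning, with the number of queries equal to the inverse tolerance. Unless P = NP, no polynomial-time computable quantity gives the number of queries up to a polynomial while losing only a constant factor in the tolerance.

The third (Theorem 3) determines the exponent to which the SQ-dimension can be approximated in polynomial time, if P ≠ NP. It is $2a+1$ when the dimension is defined by correlations at most $d^{-a}$, for an integer $a\ge1$. This gives $7$ for the definition in [BFJ+94], and $3$ for the common variant with $a=1$.

The first two proofs start from 4-to-1 games with perfect completeness, whose hardness was established in the recent preprints [FMW26, O26]. They use dictatorship tests and influence decoding in the manner of [KKMO07, DMR09]. The main new ingredient is a test that evaluates the Fourier expansion of a bounded query at a sparse point far outside the cube.

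### 1.5 Organization of the Rest of the Paper

Section 2 fixes the model and states the eigenvalue bound. Sections 3, 4 and 5 prove the three lower bounds, and Section 6 lists open problems. The preliminary results are proved in Appendix A.

## 2 Notations and Definitions

### 2.1 Mathematical Notations

Let $\Sigma$ be a finite set with a distribution $D$ of full support. We write $\langle f,g\rangle=\mathbb E_D[fg]$ and $\|f\|^2=\langle f,f\rangle$. A function is *bounded* if its values lie in $[-1,1]$. Other finite sets carry the uniform distribution unless we say otherwise.

A *concept* is a function $\Sigma\to\{-1,+1\}$. A class $\mathcal F=\{f_1,\dots,f_s\}$ is given by its $s\times|\Sigma|$ truth table, together with $D$. Its *correlation matrix* is $(\langle f_i,f_j\rangle)$. The top eigenvalue $\lambda_1$ of this matrix is the maximum of $\sum_i\langle g,f_i\rangle^2$ over $\|g\|=1$.

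### 2.2 The Statistical Query Model

A query is a bounded function of a labeled example, which we can write as $g_0(x)+y\,g(x)$. The learner knows $\mathbb E_D[g_0]$. So we identify the query with the bounded function $g$, and the oracle returns any number within $\tau$ of $\langle g,f\rangle$, where $f$ is the target. If $g$ has values in $\{-1,0,1\}$, it arises from a $\pm1$-valued query, and we call it *Boolean*. A hypothesis is a bounded function $h$, and its *advantage* is $\langle h,f\rangle$.

**Definition 1 (Query Complexity)** *$Q(\mathcal F,\tau)$ is the least $q$ for which a randomized algorithm, making at most $q$ queries of tolerance $\tau$, achieves advantage at least $\tau$ with probability at least $2/3$, for every target and every valid oracle.*

The algorithm may be adaptive and computationally unbounded. Note that $Q$ is nondecreasing in $\tau$. The next lemma is standard.

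**Lemma 1**

*(a) If $Q(\mathcal F,\tau)\le q$, there is a random bounded function $g$ such that $\Pr[|\langle g,f\rangle|\ge\tau]\ge \frac{2}{3(q+1)}$ for every $f\in\mathcal F$. Consequently, if each bounded $g$ has $|\langle g,f\rangle|\ge\tau$ for at most a $\delta$ fraction of $\mathcal F$, then $Q(\mathcal F,\tau)+1\ge 2/(3\delta)$.*

*(b) Suppose an algorithm asks queries of tolerance $\tau$, one of which satisfies $|\langle g,f\rangle|\ge3\tau$. Then the query with the largest absolute answer, multiplied by the sign of that answer, has advantage at least $\tau$.*

### 2.3 The Eigenvalue Bound

A *kernel* is a positive semidefinite $\Sigma\times\Sigma$ matrix $K$ with diagonal entries at most $1$. Put $|f|_K^2=\mathbb E_{x,x'\sim D}[f(x)K(x,x')f(x')]$.

**Definition 2 (Reweighted Eigenvalue)** $\ \sigma(\mathcal F)=\max_K\min_{f\in\mathcal F}|f|_K^2$, *where $K$ ranges over kernels.*

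This is a semidefinite program, and $K=I$ shows that $\sigma\ge1/|\Sigma|$. Hence $\sigma$ is computable to any fixed relative accuracy in polynomial time.

**Proposition 1**

*(a) $\sigma$ is the minimum, over distributions $\mu$ on $\mathcal F$ and positive distributions $w$ on $\Sigma$, of the top eigenvalue of the matrix with entries*
$$\sqrt{\mu_i\mu_j}\sum_x \frac{D(x)^2}{w(x)}f_i(x)f_j(x).$$
*In particular, $\sigma\le\lambda_1/s$.*

*(b) $Q(\mathcal F,\tau)+1\ge 2\tau^2/(3\sigma)$ for every $\tau$.*

*(c) $Q(\mathcal F,\sqrt\sigma/300)\le3$.*

Part (b) is the top-eigenvalue form of (1), with weights; compare [F17]. Part (c) follows the truncation proof of Grothendieck's inequality (see [AN06]) and is in the spirit of Maurey's extrapolation theorem [M74]. It gives this converse to (b):

$$\frac{2\tau^2}{3\sigma}-1\le q\quad\Longrightarrow\quad Q\Big(\mathcal F,\frac{\tau}{400\sqrt{q+1}}\Big)\le3. \tag{2}$$

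### 2.4 From Tests to Concepts

A *test* on a finite set $X$ is a linear functional $T$ on the real functions on $X$. It has *size* at most $M$ if $|T(g)|\le M\,\mathbb E|g|$ for all $g$. If $0<\theta\le 1/(2M)$, then $\theta T(g)=\langle g,\varphi\rangle$ for a function $\varphi:X\to[-\frac12,\frac12]$. The following lemma turns such functions into concepts.

**Lemma 2 (Rounding)** *Let $\varphi_1,\dots,\varphi_s:X\to[-\frac12,\frac12]$ be efficiently approximable, and let $P>\max(s,8)$ be prime. In time polynomial in $s$, $|X|$ and $P$, one can construct distinct concepts $f_i=\varphi_i+w_i$ on $X\times\mathbb F_P^2$ such that:*

*(a) $|\langle g,w_i\rangle|\le2/P$ for every bounded $g$ that depends only on $x\in X$;*

*(b) $\sum_i\langle g,w_i\rangle^2\le2\|g\|^2$ for every $g$;*

*(c) $|\langle f_i,f_j\rangle-\langle\varphi_i,\varphi_j\rangle|\le4/P$ for $i\ne j$.*

For $g$ on the enlarged domain, let $\bar g$ be its conditional mean given $x$. Then $\langle g,\varphi_i\rangle=\langle\bar g,\varphi_i\rangle$ and $\|\bar g\|\le\|g\|$. If $g$ is bounded, so is $\bar g$.

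## 3 The First Lower Bound: Weak Learning

**Theorem 1** *Fix integers $q,N\ge1$. Given a class $\mathcal F$ under the uniform distribution and a rational $\tau>0$, it is NP-hard to distinguish the following cases.*

- *YES: A deterministic non-adaptive algorithm with at most $q$ Boolean queries of tolerance $\tau$ achieves advantage $\tau$ on every target.*
- *NO: $Q(\mathcal F,200\tau/\sqrt q)>N$.*

*This holds even under the promise that $\lambda_1/s\le(200\tau)^2/q$.*

Under the promise, (1) requires $\Omega(q)-1$ queries at tolerance $\tau$. So for large $q$ it is tight up to an absolute constant in the YES case.

The proof has three steps.

1. We map each query linearly to a family of bounded functions, one for each vertex on one side of a game.
2. If the game is satisfiable, some queries give functions of a single coordinate. Otherwise, every query gives mostly functions without influential coordinates.
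3. We evaluate these functions at a random point with entries $0$ and $\pm\sqrt q$. The first kind can reach order $\sqrt q$, while the second kind almost never exceeds $3$.

### 3.1 Two Known Results

A *4-to-1 game* consists of a bipartite multigraph $(U,V,E)$ without isolated vertices and, for each edge $e$, a map $\pi_e:[R]\to[L]$ whose fibers have size at most four. A labeling $\ell$ gives labels in $[L]$ to $U$ and labels in $[R]$ to $V$. It satisfies $e=(u,v)$ if $\pi_e(\ell(v))=\ell(u)$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

**Fact 1 ([FMW26])** *For every $\epsilon>0$ there are $L,R$ such that it is NP-hard to distinguish 4-to-1 games of value $1$ from those of value at most $\epsilon$.*

The 2-to-1 theorem of [O26] also implies Fact 1, so either result suffices for us.

For $\beta\in\{0,\dots,q\}^L$, let $|\beta|$ be its number of nonzero entries.

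**Fact 2 (Invariance Principle, [MOO10, Theorem 3.18])** *Let $Z,Y$ be random vectors in $\mathbb R^q$ with finite support, mean zero and identity covariance. Fix $k\ge1$, $\delta>0$ and a smooth $\Psi:\mathbb R\to\mathbb R$ with bounded third derivative. There is a $\gamma>0$, independent of $L$, with the following property. Suppose*
$$H(x_1,\dots,x_L)=\sum_{|\beta|\le k}H_\beta\prod_{j:\beta_j\ne0}x_{j,\beta_j}$$
*satisfies $\sum_\beta H_\beta^2\le1$, and $\sum_{\beta:\beta_j\ne0}H_\beta^2\le\gamma$ for each $j$. Then, for independent copies $Z_j$ of $Z$ and $Y_j$ of $Y$,*
$$|\mathbb E\Psi(H(Z_1,\dots,Z_L))-\mathbb E\Psi(H(Y_1,\dots,Y_L))|\le\delta.$$

The hypercontractivity required in [MOO10] holds because the supports are finite.

### 3.2 From Queries to Labelings

Let $\Omega=\mathbb F_2^m$, with characters $\chi_0=1,\chi_1,\dots,\chi_{2^m-1}$. A function on a power of $\Omega$ has the expansion $h(z)=\sum_\alpha\hat h(\alpha)\prod_i\chi_{\alpha_i}(z_i)$. The *influence* of coordinate $i$ is $\mathrm{Inf}_i(h)=\sum_{\alpha:\alpha_i\ne0}\hat h(\alpha)^2$.

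Given a game, let $X=E\times\Omega^R$. For $g:X\to\mathbb R$ we define three families of functions.

- For $v\in V$, let $g_v(z)$ be the average of $g(e,z)$ over the edges $e$ at $v$.
- For $e=(u,v)$ and $\omega\in\Omega^L$, draw $z\in\Omega^R$ as follows. For each $j\in[L]$ independently, place the elements of $\pi_e^{-1}(j)$ in distinct slots out of four, and pick a uniform slot. If it holds $i$, set $z_i=\omega_j$. Fill all remaining coordinates of $z$ uniformly and independently. Put $h_e(\omega)=\mathbb E[g_v(z)]$.
- For $u\in U$, let $b_u$ be the average of $h_e$ over the edges at $u$.

These maps are linear and do not increase the maximum absolute value. Since $\max|g|\le|X|\,\mathbb E|g|$, each coefficient $\hat b_u(\beta)$ is a test of size at most $|X|$. A *random $u$* means the endpoint in $U$ of a uniformly random edge.

**Lemma 3**

*(a) Suppose $\ell$ satisfies every edge. For $c\ne0$, define $g^c(e,z)=\chi_c(z_{\ell(v)})$, where $e=(u,v)$. For this function, $b_u(\omega)=\frac14\chi_c(\omega_{\ell(u)})$ for every $u$.*

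*(b) For every $g$ we have $\mathbb E_u\|b_u\|^2\le\|g\|^2$. If $g$ is bounded, then $\sum_\beta4^{|\beta|}\hat b_u(\beta)^2\le1$ for every $u$.*

*(c) If the game has value at most $\epsilon$ and $g$ is bounded, then for every $\gamma>0$,*
$$\Pr_u[\max_j\mathrm{Inf}_j(b_u)>\gamma]\le4\epsilon/\gamma^2.$$

**Proof:** Fix $e=(u,v)$. Write $\alpha\to\beta$ if $\pi_e$ maps the support of $\alpha$ bijectively onto that of $\beta$, with $\beta_{\pi_e(i)}=\alpha_i$ on this support. A character that involves two coordinates of one fiber has conditional mean zero, since at most one of them is copied. Each single coordinate is copied with probability $1/4$. Therefore
$$\hat h_e(\beta)=4^{-|\beta|}\sum_{\alpha\to\beta}\hat g_v(\alpha).$$
This gives (a). The sum has at most $4^{|\beta|}$ terms, so
$$\hat h_e(\beta)^2\le4^{-|\beta|}\sum_{\alpha\to\beta}\hat g_v(\alpha)^2. \tag{3}$$
Each $\alpha$ occurs for at most one $\beta$. Hence $\sum_\beta4^{|\beta|}\hat h_e(\beta)^2\le\|g_v\|^2$, and (b) follows by convexity.

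For (c), put $I_i(v)=\sum_{\alpha:\alpha_i\ne0}4^{-|\alpha|}\hat g_v(\alpha)^2$. Since $|\alpha|4^{-|\alpha|}\le1/4$, we have $\sum_iI_i(v)\le1/4$. So the list of indices $i$ with $I_i(v)\ge\gamma/8$ has at most $2/\gamma$ members. Label $v$ by a uniform member of its list, or arbitrarily if the list is empty.

If $\mathrm{Inf}_j(b_u)>\gamma$ for some $j$, label $u$ by one such $j$. By convexity, $\mathrm{Inf}_j(h_e)$ has average greater than $\gamma$ over the edges at $u$. It is at most $1$, so it is at least $\gamma/2$ on at least a $\gamma/2$ fraction of them. By (3),
$$\mathrm{Inf}_j(h_e)\le\sum_{i\in\pi_e^{-1}(j)}I_i(v).$$
For each such edge, then, the list of $v$ meets $\pi_e^{-1}(j)$, and the edge is satisfied with probability at least $\gamma/2$. The value of the game is thus at least $\gamma^2/4$ times the probability in (c). ■

### 3.3 Proof of Theorem 1

Replace $q$ by the largest number of the form $2^m-1$ not exceeding it. This loses at most a factor of two, so it suffices to prove the theorem for such $q$ with $128$ in place of $200$.

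**The constants.** Let $Z=(\chi_1(\omega),\dots,\chi_q(\omega))$ for a uniform $\omega\in\Omega$. Let $Y$ have one uniformly chosen entry equal to $\pm\sqrt q$, with a uniform sign, and all other entries zero. Both vectors have mean zero and identity covariance. Fix a smooth $\Psi:\mathbb R\to[0,1]$ that is $0$ on $[-2,2]$ and $1$ outside $(-3,3)$.

Put $\delta=1/(8(N+1))$ and choose $k\ge1$ with $4^{-k}\le\delta$. Take $\gamma$ from Fact 2. Finally, take a game from Fact 1 with $\epsilon=\delta\gamma^2/4$. This order is legitimate because $\gamma$ does not depend on $L$.

**The class.** For each edge $e=(u,v)$ and each of the $(2q)^L$ values of $(Y_1,\dots,Y_L)$, define the test
$$T(g)=\sum_{|\beta|\le k}\hat b_u(\beta)\prod_{j:\beta_j\ne0}Y_{j,\beta_j}. \tag{4}$$
Its size is at most $|X|(q+1)^{2L}$. Put $\theta=1/(2|X|(q+1)^{2L})$, and represent each $\theta T$ by a function $\varphi$. Repeat all these functions equally often, until their number is $s\ge2/(\delta\theta^2)$. Apply Lemma 2, with a prime $P=O(s)$, to obtain $\mathcal F$. Set
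$$\tau=\theta\lfloor\sqrt q\rfloor/16,\qquad\text{so that}\qquad4\theta\le128\tau/\sqrt q.$$
The construction takes polynomial time.

**The promise.** The monomials in (4) are orthonormal. By Lemma 3(b), the average of $T(\bar g)^2$ over the tests is at most $\|g\|^2$. With Lemma 2(b), this gives
$$\frac1s\sum_i\langle g,f_i\rangle^2\le\Big(2\theta^2+\frac4s\Big)\|g\|^2\le3\theta^2\|g\|^2.$$
Hence $\lambda_1/s\le(128\tau)^2/q$.

**The YES case.** Let $\ell$ satisfy every edge. The learner asks $g^1,\dots,g^q$. By Lemma 3(a), $T(g^c)=Y_{\ell(u),c}/4$. For every test, this has absolute value $\sqrt q/4$ for one $c$. The rounding error is at most $2/P\le\delta\theta^2\le\theta/32$. So for every target, some query has absolute correlation at least $\theta\sqrt q/4-\theta/32\ge3\tau$. Lemma 1(b) gives advantage $\tau$.

**The NO case.** Let $g$ be bounded, and form the functions $b_u$ from $\bar g$. By Lemma 3(c), with probability at least $1-\delta$ over $u$, all influences of $b_u$ are at most $\gamma$. Fix such a $u$, and let $H$ be the polynomial in (4).

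At the point $(Z_1,\dots,Z_L)$, the polynomial $H$ is the part of $b_u$ of degree at most $k$. The function $b_u$ is bounded. By Lemma 3(b), its remaining part has squared norm at most $4^{-k}$. Therefore
$$\mathbb E\Psi(H(Z_1,\dots,Z_L))\le\Pr[|H(Z_1,\dots,Z_L)|>2]\le4^{-k}\le\delta.$$
Fact 2 now gives $\Pr[|H(Y_1,\dots,Y_L)|\ge3]\le2\delta$. Counting the exceptional $u$, at most a $3\delta$ fraction of the tests have $|T(\bar g)|\ge3$.

By Lemma 2(b), at most a $2/(s\theta^2)\le\delta$ fraction of the indices have $|\langle g,w_i\rangle|\ge\theta$. So $|\langle g,f\rangle|\ge4\theta$ for at most a $4\delta$ fraction of $\mathcal F$. Lemma 1(a) yields
$$Q(\mathcal F,4\theta)+1\ge\frac1{6\delta}>N+1.$$
Since $4\theta\le128\tau/\sqrt q$, the proof is complete. ■

### 3.4 An Application

**Corollary 1** *Assume P ≠ NP. Let $B(\mathcal F,\tau)$ be computable in polynomial time. Suppose it is a lower bound on the number of queries that deterministic algorithms need for advantage $\tau$ at tolerance $\tau$. Then for all $q,N\ge1$ there is a pair $(\mathcal F,\tau)$ with*
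$$B(\mathcal F,\tau)\le q\qquad\text{and}\qquad Q(\mathcal F,200\tau/\sqrt q)>N.$$

**Proof:** Otherwise, checking whether $B\le q$ would separate the two cases of Theorem 1. ■

Thus the loss in (2) is the smallest possible for a polynomial-time computable bound, up to an absolute constant.

**Remark.** Perfect completeness is used only to serve every target. With the earlier 2-to-1 theorem of completeness $1-\epsilon$, whose proof was completed in [KMS23], the same reduction gives a YES learner for all but a $20\epsilon$ fraction of the targets. Indeed, for all but that fraction of $u$, at least $95\%$ of the edges at $u$ are satisfied. For such $u$, some $c$ has $|T(g^c)|\ge0.9\sqrt q/4$, which still gives correlation $3\tau$.

## 4 The Second Lower Bound: Strong Learning

We now let the number of queries grow, and require exact identification in the YES case.

**Theorem 2** *Fix an integer $A\ge1$. Given a class $\mathcal F$ under the uniform distribution and an integer $t$, it is NP-hard to distinguish the following cases.*

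- *YES: A deterministic algorithm identifies every target with at most $t$ Boolean queries of tolerance $1/t$.*
- *NO: $Q(\mathcal F,1/(At))>t^A$.*

*The hard instances have tables of size $t^{O_A(1)}$.*

### 4.1 Why a Different Test Is Needed

We will add logarithmically many tests along an expander walk, as in derandomized gap amplification [AFWZ95]. This calls for an exponential moment bound, which the proof for (4) does not supply. We therefore keep only terms of degree one. The resulting contrast, between a rare large value and a Gaussian tail, resembles that of the Hadamard predicate in [C16].

We must also let the YES learner identify the target. To this end we hide a key in the tests. The key gives access to the name of the target on another part of the domain.

### 4.2 One Block

For an integer $q$, put
$$p=\lceil8(A+3)\ln(4q)\rceil,\qquad\rho=400A\ln\big(4(4q)^{A+1}\big).$$
Fix $q$ so large that $q\ge2\rho^2(p+1)$. Put
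$$W=e^{\rho^2(p+1)},\qquad\gamma=\frac1{\rho^2(p+1)},\qquad\epsilon=\frac{\gamma^2}{4W}.$$
Take a game from Fact 1 with this $\epsilon$. Use the construction of Section 3.2 with $2^m>q(p+1)$. Choose distinct nontrivial characters $\chi_{c,y}$, for $c\in[q]$ and $0\le y\le p$. Write $\hat b_u(j,c,y)$ for the coefficient of $\chi_{c,y}(\omega_j)$ in $b_u$.

A *block* consists of an edge $e=(u,v)$, colors $c_1,\dots,c_L\in[q]$, signs $\zeta_1,\dots,\zeta_L$, and key signs $\kappa_1,\dots,\kappa_p$. With $\kappa_0=1$, its test is
$$S(g)=\sum_{j=1}^L\zeta_j\sum_{y=0}^p\kappa_y\,\hat b_u(j,c_j,y).$$
If $\ell$ satisfies every edge, let $g^{c,y}$ be the function in Lemma 3(a) for the character $\chi_{c,y}$. Then
$$4S(g^{c,y})=\zeta_{\ell(u)}\,\kappa_y\,\mathbf 1[c_{\ell(u)}=c]. \tag{5}$$

**Lemma 4** *Suppose the game has value at most $\epsilon$. Fix a bounded $g$ and the key signs. Let $M(e)$ be the mean of $\exp(\rho S(g))$ over uniform colors and signs $\zeta_j$. Then $M(e)\le W$ for all $e$, and $\mathbb E_eM(e)\le3$.*

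**Proof:** Put $x_{j,c}=\sum_y\kappa_y\hat b_u(j,c,y)$. By Cauchy–Schwarz, $\sum_{j,c}x_{j,c}^2\le p+1$ and $x_{j,c}^2\le(p+1)\mathrm{Inf}_j(b_u)$. We have
$$M(e)=\prod_j\frac1q\sum_c\cosh(\rho x_{j,c}).$$
The bound $\cosh x\le e^{x^2}$ gives $M(e)\le W$.

If all influences of $b_u$ are at most $\gamma$, then $|\rho x_{j,c}|\le1$. In this range $\cosh x\le1+x^2$, so $M(e)\le\exp(\rho^2(p+1)/q)\le2$. By Lemma 3(c), the other edges have probability at most $1/W$. ■

### 4.3 Proof of Theorem 2

Let $n=|E|$. By repeating edges, we may assume that $n$ is large in terms of the constants above. Implicit constants below may depend on $A$. Put
$$r=\lceil\log_2n\rceil,\qquad t=(4q)^r,\qquad\theta=32/t.$$
Then $n^2\le t\le n^{O(1)}$.

We need two standard objects.

- A regular multigraph on the vertex set $E$, of constant degree, whose nontrivial normalized eigenvalues have absolute value at most $1/W$. It can be built in polynomial time; see [HLW06].
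- A code $\mathcal C\subseteq\{\pm1\}^r$ in which distinct words have dot product at most $r/2$. By Hoeffding's inequality, greedy selection gives $|\mathcal C|\ge e^{r/8}$, in time $2^{O(r)}$. Hence $|\mathcal C|^p\ge t^{A+3}$.

**The class.** An *index* consists of a walk $e_1,\dots,e_r$ in the multigraph, colors and signs for each of $r$ blocks, and a *key* $\kappa\in\mathcal C^p$. We view the key as an $r\times p$ sign matrix with columns in $\mathcal C$. Block $i$ uses the edge $e_i$ and row $i$ of the key, and has a test $S_i$.

The number $s$ of indices satisfies $t^{A+3}\le s\le n^{O(1)}$. Give each index a distinct name $\nu\in\{\pm1\}^{n_0}$, where $n_0=\lceil\log_2s\rceil$.

The functions $\psi_\kappa(z)=\prod_{i,y}\kappa_{i,y}^{z_{i,y}}$ on $\{0,1\}^{rp}$ are orthonormal. Let
$$X'=[r]\times X\times[n_0]\times\{0,1\}^{rp}.$$
For $g$ on $X'$, let $g_i(x)$ be its mean given that the first two coordinates are $(i,x)$. Let $g'_i(z)$ be its mean given that the last two are $(i,z)$. The test of an index is
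$$\Lambda(g)=\frac4r\sum_{i=1}^rS_i(g_i)+\sum_{i=1}^{n_0}\nu_i\langle g'_i,\psi_\kappa\rangle. \tag{6}$$
Its size is at most $4L(p+1)|X|+n_0=O(n)$, which is below $1/(2\theta)$. Apply Lemma 2, with $P=O(s)$, to the functions representing the tests $\theta\Lambda$. This produces $\mathcal F$ in polynomial time.

**The YES case.** For a query $g$ on $X'$, the answer divided by $\theta$ is within $(1/t+2/P)/\theta\le1/16$ of $\Lambda(g)$. The learner works in three stages.

1. For each $(k_1,\dots,k_r)\in[q]^r$ and $\eta\in\{\pm1\}^r$, it asks the query $(i,x)\mapsto\eta_i\,g^{k_i,0}(x)$, which ignores the last two coordinates. This query has mean zero, so the second sum in (6) vanishes. By (5), its test value is $\frac1r\sum_i\xi_i$ with each $\xi_i\in\{-1,0,1\}$, and one choice gives the value $1$. The learner keeps the choice $(k,\eta)$ with the largest answer. For this choice, $\frac1r\sum_i(1-\xi_i)\le1/8$.

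2. For each $y\in[p]$ and each word $a\in\mathcal C$, it asks $(i,x)\mapsto a_i\eta_i\,g^{k_i,y}(x)$. The test value is $\frac1r\sum_ia_i\kappa_{i,y}\xi_i$. So the scaled answer is within $3/16$ of $\frac1r\sum_ia_i\kappa_{i,y}$. It is at least $13/16$ if $a$ is column $y$ of the key, and at most $11/16$ otherwise. The learner thus recovers $\kappa$.

3. For each $i\in[n_0]$, it asks the function equal to $\psi_\kappa(z)$ when the third coordinate is $i$, and to zero elsewhere. The functions in the first sum of (6) are now constant, so that sum vanishes. The test value is $\nu_i$, and the learner recovers the name.

All queries are Boolean. Their number is at most $(2q)^r+p2^r+n_0\le t$.

**The NO case.** Fix a bounded $g$ and choose the index uniformly. Then $\langle g,f\rangle/\theta$ is the sum of three terms: the two terms of $\Lambda(\bar g)$ and the rounding term $\langle g,w\rangle/\theta$. We show that each has absolute value at least $1/(100A)$ with probability $O(t^{-A-1})$.

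For the first term, fix the key, and let $M_i$ be the function of Lemma 4 for block $i$ and $\bar g_i$. Let $\Pi$ be the transition operator of the walk, and let $\Delta_i$ be multiplication by $\sqrt{M_i}$. The operator $\Pi$ is the averaging operator plus an operator of norm at most $1/W$. Thus
$$\|\Delta_i\Pi\Delta_{i+1}\|\le\sqrt{\mathbb EM_i\cdot\mathbb EM_{i+1}}+1\le4.$$
Given the walk, the blocks have independent colors and signs. So
$$\mathbb E\exp\Big(\rho\sum_iS_i(\bar g_i)\Big)=\Big\langle\sqrt{M_1},\ \prod_{i=1}^{r-1}(\Delta_i\Pi\Delta_{i+1})\sqrt{M_r}\Big\rangle\le4^r.$$
The sum in the exponent has a symmetric distribution. By Markov's inequality, the probability in question is at most
$$2\big(4e^{-\rho/(400A)}\big)^r=2t^{-A-1}.$$

The square of the second term is at most $n_0\sum_i\langle\bar g'_i,\psi_\kappa\rangle^2$. By Bessel's inequality, its mean is at most $n_0^2/|\mathcal C|^p\le t^{-A-1}$. The third term has mean square at most $2/(s\theta^2)\le t^{-A-1}$, by Lemma 2(b). Markov's inequality handles both.

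Finally, $3\theta/(100A)<1/(At)$. So $|\langle g,f\rangle|\ge1/(At)$ for only an $O(t^{-A-1})$ fraction of the concepts. By Lemma 1(a), $Q(\mathcal F,1/(At))=\Omega(t^{A+1})$, which exceeds $t^A$ for large $n$. ■

## 5 The Third Lower Bound: The SQ-dimension

**Definition 3 (SQ-Dimension)** *For an integer $a\ge1$, let $d_a(\mathcal F)$ be the largest $d$ such that $\mathcal F$ contains $d$ concepts whose pairwise correlations have absolute value at most $d^{-a}$.*

The case $a=3$ is the definition of [BFJ+94], and is Yang's dimension at common correlation zero.

**Theorem 3** *Fix $a\ge1$ and write $d=d_a(\mathcal F)$.*

*(a) We have $d/2\le1/\sigma(\mathcal F)\le(d+1)^{2a+1}$. Hence, given $\mathcal F$ and $k$, one can distinguish $d\le k$ from $d\ge3(k+1)^{2a+1}$ in polynomial time.*

*(b) For every fixed $0<\epsilon<1$, it is NP-hard to distinguish $d\le k$ from $d\ge k^{2a+1-\epsilon}$, given $\mathcal F$ and $k\ge2$. This holds under the uniform distribution.*

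Part (a) is the maximal-set argument of [BFJ+94], combined with the Geršgorin estimate in [Y05]. For (b), we encode the edges of an $n$-vertex graph as correlations. Giving the edges pseudorandom signs lets these correlations be nearly $n^{-1/2}$. We use the following theorem in place of Fact 1.

**Fact 3 ([H99, Z07])** *For every $0<\eta<1/2$, it is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\eta}$ from those with independence number at most $n^\eta$.*

### 5.1 Proof of Theorem 3

**Part (a).** The correlation matrix of $d$ witnessing concepts has top eigenvalue at most $1+(d-1)d^{-a}\le2$. Passing to a subclass cannot decrease $\sigma$. So Proposition 1(a) gives $\sigma\le2/d$.

Next, take an inclusion-maximal subclass $\mathcal H$ with pairwise absolute correlations at most $(d+1)^{-a}$. It has at most $d$ members. Every concept has absolute correlation at least $(d+1)^{-a}$ with one of them. The kernel $K(x,x')=\mathbb E_{h\in\mathcal H}[h(x)h(x')]$ therefore shows that $\sigma\ge(d+1)^{-2a-1}$.

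**Part (b).** Fix a small $\eta<1/10$, and then a large integer $p$ depending on $a$ and $\eta$. Take a graph from Fact 3, with $n$ large. We use sample spaces of $2p$-wise independent uniform signs, which can be built in polynomial time [ABI86].

Put such signs on the edges, and let $S$ be the signed adjacency matrix. Only closed walks that use every edge an even number of times contribute to $\mathbb E\,\mathrm{tr}(S^{2p})$. They visit at most $p+1$ vertices, so
$$\mathbb E\,\mathrm{tr}(S^{2p})\le n^{p+1}(p+1)^{2p}.$$
By searching the sample space, we find a signing with $\|S\|\le n^{1/2+\eta}$.

Put $\gamma=n^{-1/2-\eta}/2$. The matrix $I+\gamma S$ has unit diagonal and eigenvalues in $[\frac12,\frac32]$. It is therefore the Gram matrix of unit vectors $v_1,\dots,v_n\in\mathbb R^n$, which we can compute to any required precision.

Let $z\in\{\pm1\}^n$ range over a $2p$-wise independent space, and put $\xi_i(z)=v_i\cdot z$. Then $\mathbb E[\xi_i\xi_j]=\gamma S_{ij}$ for $i\ne j$, and $\mathbb E[\xi_i^{2p}]\le(2p)^p$. Let $\tilde\xi_i$ be $\xi_i$ clipped to $[-n^\eta,n^\eta]$. We have
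$$\|\xi_i-\tilde\xi_i\|^2\le(2p)^pn^{-\eta(2p-2)}\le n^{-6a},$$
by the choice of $p$. The functions $\varphi_i=\tilde\xi_i/(2n^\eta)$ take values in $[-\frac12,\frac12]$. For $i\ne j$, they satisfy
$$\Big|\langle\varphi_i,\varphi_j\rangle-\tfrac18n^{-1/2-3\eta}S_{ij}\Big|\le n^{-3a}.$$

Make $m=\lceil n^{1/(2a)}\rceil$ mutually orthogonal copies of this family, by multiplying it by $m$ distinct characters of a new coordinate. Apply Lemma 2 with a prime $P\ge4n^{3a}$ of polynomial size. We obtain $mn\le n^2$ concepts. Call two of them *adjacent* if they come from adjacent vertices in the same copy. Adjacent concepts have absolute correlation at least $2n^{-1/2-4\eta}$. All other distinct pairs have absolute correlation at most $2n^{-3a}\le(mn)^{-a}$.

If the graph has an independent set of size at least $n^{1-\eta}$, its copies show that
$$d\ge n^{1+1/(2a)-\eta}.$$

Suppose instead that its independence number is at most $n^\eta$. A witnessing subclass without an adjacent pair has at most $mn^\eta$ members. If a witnessing subclass of size $d$ has an adjacent pair, then $d^{-a}\ge n^{-1/2-4\eta}$. In both cases,
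$$d\le k:=\lfloor n^{1/(2a)+4\eta}\rfloor.$$
The ratio of the two exponents tends to $2a+1$ as $\eta\to0$. ■

### 5.2 Remarks

Yang's dimension at common correlation $\lambda$ requires $|\langle f_i,f_j\rangle-\lambda|\le d^{-3}$. The hardness in (b), with exponent $7-\epsilon$, holds for it at every fixed rational $\lambda\in[0,\frac12]$. Add examples of total weight $\lambda$ on which all concepts equal $+1$. A correlation $x$ becomes $\lambda+(1-\lambda)x$, and the proof has a factor of two to spare. We do not claim a matching algorithm for $\lambda>0$.

## 6 Conclusion and Future Work

The eigenvalue bound can be far from the truth on a particular class. Nevertheless, unless P = NP, its reweighted form is optimal among polynomial-time computable quantities in two worst-case senses. It has the best possible loss of tolerance for each fixed number of queries, up to an absolute constant. It also approximates the SQ-dimension with the best possible exponent. For strong learning, we excluded efficiently computable characterizations that lose only a polynomial in the number of queries and a constant in the tolerance.

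We leave three problems open.

- **A Polynomial Loss in Tolerance.** By (2), the factor $A$ in the tolerance of Theorem 2 cannot be replaced by a large multiple of $\sqrt t$, unless P = NP. Can it be replaced by $t^{1/2-\epsilon}$?
- **Correlated Concepts.** How well can Yang's dimension at a prescribed $\lambda>0$ be approximated?
- **The Constant.** Proposition 1 and Theorem 1 locate the threshold at $\Theta(\tau/\sqrt q)$. We have not determined its leading constant.

## References

[ABI86] N. Alon, L. Babai and A. Itai. *A fast and simple randomized parallel algorithm for the maximal independent set problem.* J. Algorithms, 1986.

[AFWZ95] N. Alon, U. Feige, A. Wigderson and D. Zuckerman. *Derandomized graph products.* Computational Complexity, 1995.

[AN06] N. Alon and A. Naor. *Approximating the cut-norm via Grothendieck's inequality.* SIAM J. Computing, 2006.

[BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. *Weakly learning DNF and characterizing statistical query learning using Fourier analysis.* STOC 1994.

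[BV11] A. Bhaskara and A. Vijayaraghavan. *Approximating matrix p-norms.* SODA 2011.

[C16] S. O. Chan. *Approximation resistance from pairwise-independent subgroups.* J. ACM, 2016.

[DMR09] I. Dinur, E. Mossel and O. Regev. *Conditional hardness for approximate coloring.* SIAM J. Computing, 2009.

[F12] V. Feldman. *A complete characterization of statistical query learning with applications to evolvability.* JCSS, 2012. arXiv:1002.3183.

[F17] V. Feldman. *A general characterization of the statistical query complexity.* COLT 2017. arXiv:1608.02198.

[FGR+17] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. *Statistical algorithms and a lower bound for detecting planted cliques.* J. ACM, 2017. arXiv:1201.1214.

[FMW26] Y. Fei, D. Minzer and S. Wang. *On the hardness of 4-to-1 games with perfect completeness.* arXiv:2610.12378, 2026.

[H99] J. Håstad. *Clique is hard to approximate within $n^{1-\epsilon}$.* Acta Mathematica, 1999.

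[HLW06] S. Hoory, N. Linial and A. Wigderson. *Expander graphs and their applications.* Bulletin of the AMS, 2006.

[K98] M. Kearns. *Efficient noise-tolerant learning from statistical queries.* J. ACM, 1998.

[KKMO07] S. Khot, G. Kindler, E. Mossel and R. O'Donnell. *Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?* SIAM J. Computing, 2007.

[KMS23] S. Khot, D. Minzer and M. Safra. *Pseudorandom sets in Grassmann graph have near-perfect expansion.* Annals of Mathematics, 2023.

[KS11] M. Kallweit and H. U. Simon. *A close look to margin complexity and related parameters.* COLT 2011.

[LS09] N. Linial and A. Shraibman. *Learning complexity vs communication complexity.* Combinatorics, Probability and Computing, 2009.

[M74] B. Maurey. *Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$.* Astérisque 11, 1974.

[MOO10] E. Mossel, R. O'Donnell and K. Oleszkiewicz. *Noise stability of functions with low influences: invariance and optimality.* Annals of Mathematics, 2010.

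[MR17] P. Manurangsi and A. Rubinstein. *Inapproximability of VC dimension and Littlestone's dimension.* COLT 2017.

[O26] OpenAI. *Perfect completeness for 2-to-1 games.* Preprint, github.com/openai/math, September 2026.

[PY96] C. Papadimitriou and M. Yannakakis. *On limited nondeterminism and the complexity of the V-C dimension.* JCSS, 1996.

[Sh08] A. Sherstov. *Halfspace matrices.* Computational Complexity, 2008.

[Si07] H. U. Simon. *A characterization of strong learnability in the statistical query model.* STACS 2007.

[Sz09] B. Szörényi. *Characterizing statistical query learning: simplified notions and proofs.* ALT 2009.

[Y01] K. Yang. *On learning correlated Boolean functions using statistical queries.* ALT 2001.

[Y05] K. Yang. *New lower bounds for statistical query learning.* JCSS, 2005. Preliminary version in COLT 2002; theorem numbers refer to the manuscript of April 2003.

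[Z07] D. Zuckerman. *Linear degree extractors and the inapproximability of Max Clique and Chromatic Number.* Theory of Computing, 2007.

## A Proofs of the Preliminary Results

**Proof: (of Lemma 1)** For (a), run the learner with every answer equal to zero, allowing at most $q$ queries. List its queries and its hypothesis, and pad the list with zero functions to length $q+1$.

Fix $f$, and consider the oracle that answers zero whenever this is valid. If every listed function has absolute correlation below $\tau$ with $f$, the real run agrees with this run and fails. So with probability at least $2/3$, some listed function has absolute correlation at least $\tau$. Let $g$ be a uniform member of the list. The last assertion follows by averaging over $f$.

For (b), the largest absolute answer is at least $2\tau$, and its error is at most $\tau$. ■

**Proof: (of Proposition 1)** For (a), let $M_\mu(x,x')=D(x)D(x')\sum_i\mu_if_i(x)f_i(x')$. The minimax theorem and semidefinite duality give
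$$\sigma=\min_\mu\max_K\mathrm{tr}(KM_\mu)=\min_\mu\min\Big\{\sum_xy_x:\ \mathrm{diag}(y)\succeq M_\mu\Big\}.$$
Duality holds because $K=I/2$ is strictly feasible. Write $y=tw$, with $w$ a positive distribution. The least feasible $t$ is the top eigenvalue of $\mathrm{diag}(w)^{-1/2}M_\mu\,\mathrm{diag}(w)^{-1/2}$. This matrix has the same nonzero eigenvalues as the one in the statement. Uniform $\mu$ and $w=D$ give $\lambda_1/s$.

For (b), use the kernel $K(x,x')=\mathbb E[g(x)g(x')]$, with $g$ from Lemma 1(a).

For (c), let $K_0$ be an optimal kernel. Given $K_j$, let $G_j$ be a centered Gaussian vector with covariance $K_j$, independent of the earlier ones. Let $B_j$ be $G_j$ with each coordinate clipped to $[-4,4]$. Let $K_{j+1}$ be $10^4$ times the covariance of $G_j-B_j$. A standard Gaussian $G$ satisfies $\mathbb E(|G|-4)_+^2<10^{-4}$, so $K_{j+1}$ is again a kernel. With $J=\lceil\log_2|\Sigma|\rceil$, define the bounded random function
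$$g=\frac18\sum_{j=0}^J2^{-j}B_j.$$

Fix $f\in\mathcal F$, and put $a_j=|f|_{K_j}$. Then $a_j\le1$ and $a_0\ge\sqrt\sigma\ge|\Sigma|^{-1/2}$. So there is a first $j\le J$ with $a_{j+1}\le2a_j$, and this $j$ has $a_j\ge2^ja_0$.

The variable $\langle G_j,f\rangle$ is Gaussian with variance $a_j^2$. Its absolute value is at least $a_j/5$ with probability at least $0.84$. Also,
$$\mathbb E\langle G_j-B_j,f\rangle^2=10^{-4}a_{j+1}^2\le4\cdot10^{-4}a_j^2.$$
So $|\langle G_j-B_j,f\rangle|>a_j/10$ with probability at most $0.04$. Hence $|\langle B_j,f\rangle|\ge a_j/10$ with probability at least $0.8$.

The sum of the other terms of $\langle g,f\rangle$ is symmetric and independent of $B_j$. It follows that $|\langle g,f\rangle|\ge\sqrt\sigma/80$ with probability at least $0.4$. Among three independent copies of $g$, one has this property with probability at least $1-0.6^3>2/3$. Now apply Lemma 1(b) with $\tau=\sqrt\sigma/300$. ■

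**Proof: (of Lemma 2)** Choose integers $t_i(x)$ such that $\tilde\varphi_i(x)=2t_i(x)/P-1$ is within $2/P$ of $\varphi_i(x)$. Set $f_i(x,y,y')=+1$ exactly when $(iy+y')\bmod P<t_i(x)$.

For fixed $x$, these signs are pairwise independent, with means $\tilde\varphi_i(x)\in[-\frac34,\frac34]$. So the functions $f_i-\tilde\varphi_i$ are nonzero, have norm at most $1$, and are orthogonal to each other and to all functions of $x$. This proves distinctness, (a) and (c).

The Gram matrix of the $w_i$ is the sum of a diagonal matrix with entries at most $1$ and the Gram matrix of the functions $\tilde\varphi_i-\varphi_i$. Its norm is at most $1+4s/P^2\le2$, which proves (b). ■
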